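\documentclass[aps,pra,onecolumn,nofootinbib,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sech}{sech}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Polynomial-time entropy and free-energy estimation for weakly correlated quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Variational preparation of a Gibbs state minimizes the free energy, whose difficult term is the entropy. A truncated Taylor series needs exponential order when the entropy is extensive, and for general shallow circuits entropy estimation is cryptographically hard. We give a quantum algorithm that estimates the von Neumann entropy of an unknown state to additive error $\epsilon$ with $\poly(n/\epsilon)$ copies and time, provided that the state is weakly correlated on a known $n$-vertex graph of bounded degree. This means that its one-qubit marginals are bounded away from pure states, and that its connected correlation functions decay exponentially with tree length at a sufficiently large constant rate. Examples are all marginals of Gibbs states of bounded-degree local Hamiltonians above a constant temperature, outputs of noisy circuits with small total entangling angle per edge, and outputs of constant-depth circuits under sufficiently strong noise. The algorithm compiles a circuit for $\ln\rho$ that is accurate in operator norm, so it also evaluates the gradient of the untruncated free energy. Summing the high-temperature series cannot replace it: for an XY chain of length $n$ coupled to two qubits, one of which is discarded, the series of the entropy has radius of convergence $O(1/n)$ for most coupling angles.
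\end{abstract}

\maketitle

\section{Introduction}
Gibbs states describe matter in thermal equilibrium, and preparing them is a basic step in quantum simulation and in the training of quantum Boltzmann machines~\cite{KW}. The state $\rho_G=e^{-\beta H}/\tr e^{-\beta H}$ is the unique minimizer of the free energy
\begin{equation}
\mathcal F(\rho)=\tr(H\rho)-\beta^{-1}S(\rho),\qquad S(\rho)=-\tr\rho\ln\rho .
\end{equation}
Variational algorithms therefore prepare a trial state with a parameterized circuit and tune the parameters to lower $\mathcal F$~\cite{WH,CLW,WLW}. The energy is easy to measure, but the entropy is not.

For a general state, entropy estimation takes a number of copies exponential in the number of qubits~\cite{AISW,CGW}. With access to a purification, the best known cost is roughly proportional to the rank~\cite{HLZWZ}. Under cryptographic assumptions the task remains hard for constant-depth circuits~\cite{GH}, even in two dimensions~\cite{Gh}. Wang, Li and Wang~\cite{WLW} proposed to replace the entropy by the truncated series
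\begin{equation}
S_K(\rho)=\sum_{k=1}^K\frac1k\tr\left[\rho(I-\rho)^k\right],
\end{equation}
which can be measured with swap tests. This works for states of small rank. Since $S_K\le 1+\ln K$, however, the order must be exponential when the entropy is extensive.

Even hot states are not easy. The entropy of a full high-temperature Gibbs state follows from the partition function, which can be approximated classically~\cite{MH}. That route closes when qubits are discarded, as they are in a variational ansatz, because the logarithm of the remaining state is unknown. A cluster expansion of this logarithm was proposed in Ref.~\cite{KKB}, but its convergence proof has a gap~\cite{BCP}; see also Ref.~\cite{Ku}. Exponential decay of the conditional mutual information at high temperature has since been proved by other methods, for tripartitions of the whole lattice~\cite{BLMT} and for general regions~\cite{KYL}. Such decay expresses the entropy through conditional entropies in balls of radius $O(\log(n/\epsilon))$, in the manner of Refs.~\cite{PH,Ver}. Diagonalizing these balls costs $\exp[O(\log^D(n/\epsilon))]$ on a $D$-dimensional lattice. On a general bounded-degree graph a ball contains polynomially many qubits, and the cost is exponential in that number. We know of no earlier polynomial-time algorithm, even for one sublattice of a noncommuting model on the square lattice.

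In this paper we give such an algorithm for weakly correlated states on any bounded-degree graph (Theorem~\ref{thm:main}). The assumption is that one-qubit marginals are not too pure and that connected correlations decay at a sufficiently large constant rate. The algorithm is given only the graph and copies of the state, and it measures one copy at a time. It builds a polynomial-size block-encoding of $\ln\rho$, although the eigenvalues of $\rho$ are exponentially small. For trial states in this class, the exact free energy and its gradient can thus be estimated efficiently (Corollary~\ref{cor:grad}).

The main difficulty is that the long-range terms of $\ln\rho$ act on too many qubits to be computed directly. We express a term of range $d$ as an exponentially small factor $16q^d$ times an average of real-time evolutions generated by the logarithms of smaller marginals (Lemma~\ref{lem:product}). The formula is circular, but it contracts errors: a rough circuit for the smaller logarithms gives an accurate circuit for the term. Using it recursively, with direct computation of the terms of range $O(\log\log(n/\epsilon))$, keeps the total cost polynomial.

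Several ingredients are standard. We use the inductive treatment of polymer partition functions~\cite{GK,Do96}, an integral formula from modular theory~\cite{vD}, linear combinations of unitaries~\cite{CW} and Hamiltonian simulation~\cite{LC,GSLW}. The proof of Lemma~\ref{lem:product} is a contraction argument in the spirit of Dobrushin~\cite{Do70}, quantum versions of which were developed for Lindbladian dynamics~\cite{RFA,BLMT}.

We also verify the assumption for three families of circuits and Gibbs states (Proposition~\ref{prop:examples}). Finally, we show that the entropy of such states need not have a high-temperature series that converges in a disc of fixed size (Proposition~\ref{prop:xy}). One discarded qubit is enough for this failure.

\textbf{Organization.} Section~\ref{sec:main} presents the algorithm, its analysis and the gradient of the free energy. Section~\ref{sec:examples} treats the examples, and Sec.~\ref{sec:disc} discusses limitations. The lemmas and propositions are proved in the Appendix.

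\section{Main results}\label{sec:main}
\subsection{Hybrid quantum-classical algorithm for the entropy}
Let $G=(V,E)$ be a graph with $n$ vertices, maximum degree at most $\Delta\ge3$, and graph distance $d(\cdot,\cdot)$. The state $\rho$ has one qubit at each vertex of a set $\Lambda\subseteq V$; the other vertices may represent discarded ancillas. We write $\rho_U$ for the marginal on $U\subseteq\Lambda$, and $Bx$ for $B\cup\{x\}$.

The \emph{span} $s(A)$ of a nonempty set $A\subseteq V$ is the least number of vertices in a connected set containing $A$. We take $G$ to be connected. Joining components raises the degree by at most two and can only decrease spans.

Given Pauli operators $P_x\in\{X,Y,Z\}$ for $x\in A\subseteq\Lambda$, the connected correlation function, or \emph{cumulant}, $c_A(P)$ is the coefficient of $\prod_{x\in A}z_x$ in
\begin{equation}\label{eq:gen}
\ln\tr\Big[\rho\bigotimes_{x\in A}(I+z_xP_x)\Big].
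\end{equation}
For two sites it is the covariance.

\begin{definition}
Let $0<\lambda\le1/2$ and $0<\eta<1$. The state $\rho$ is \emph{$(\lambda,\eta)$-weakly correlated} on $G$ if $\rho_x\ge\lambda I$ for all $x\in\Lambda$, and $|c_A(P)|\le\eta^{s(A)}$ for all $A\subseteq\Lambda$ with $|A|\ge2$ and all $P$.
\end{definition}

This property passes to every marginal. It bounds the correlations per site, so the total correlation may be extensive.

Put $\kappa_{\{x\}}=\rho_x$, and $\kappa_A=2^{-|A|}\sum_Pc_A(P)\bigotimes_{x\in A}P_x$ for $|A|\ge2$. The moment-cumulant relation for Pauli expectations is equivalent to
\begin{equation}\label{eq:partition}
\rho_U=\sum_{\pi}\bigotimes_{A\in\pi}\kappa_A ,
\end{equation}
where $\pi$ runs over the partitions of $U$.

A circuit $W$ \emph{block-encodes} an operator $M$ with normalization $\gamma$ if $M=\gamma\langle0|W|0\rangle$, where $|0\rangle$ is a state of ancillas. The Hadamard test then estimates $\mathrm{Re}\tr(\sigma M)$ to error $\epsilon$ from $O(\gamma^2/\epsilon^2)$ copies of any state $\sigma$. A sum of block-encoded operators can be block-encoded with the sum of their normalizations~\cite{CW,GSLW}. Algorithm~\ref{alg} gives the whole procedure. Its subroutine \textsc{Compile} is specified in the next subsection.

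\begin{figure}[t]
\begin{algorithm}[H]
\caption{Entropy estimation for a weakly correlated state}\label{alg}
\begin{algorithmic}[1]
\STATE Input: the graph $G$, the set $\Lambda$, a tolerance $\epsilon$, and copies of $\rho$.
\STATE Using single-qubit Pauli measurements, estimate the one-qubit marginals and the cumulants of span $O(\log(n/\epsilon))$. Set the other cumulants to zero. Let $\tilde\rho$ be the state that these data define through Eq.~\eqref{eq:partition}.
\STATE Order $\Lambda$. For each $x$, with $B$ the set of its predecessors, call $\textsc{Compile}(x,B,\epsilon/2n)$ to block-encode an approximation of $\ln\tilde\rho_{Bx}-\ln\tilde\rho_B$.
\STATE Add these block-encodings to obtain one of $\tilde L\approx\ln\rho$.
\STATE Estimate $-\tr(\rho\tilde L)$ by Hadamard tests on fresh copies, and output the estimate.
\end{algorithmic}
\end{algorithm}
\end{figure}

\subsection{Performance analysis of the algorithm}
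Circuits consist of arbitrary two-qubit gates, whose entries are computed to polynomially many bits. In this subsection and in the proofs of its lemmas, polynomials and implicit constants depend only on $\Delta$ and $\lambda$.

\begin{theorem}\label{thm:main}
For every $\Delta\ge3$ and $0<\lambda\le1/2$ there is $\eta_0>0$ with the following property. Let $\rho$ be an unknown state that is $(\lambda,\eta_0)$-weakly correlated on a known graph with $n$ vertices and maximum degree at most $\Delta$. Let $0<\epsilon<1$.
\begin{enumerate}
\item From single-qubit measurements on $\poly(n/\epsilon)$ copies of $\rho$, a classical algorithm running in time $\poly(n/\epsilon)$ outputs a circuit with $\poly(n/\epsilon)$ gates. With probability at least $0.99$, it block-encodes, with normalization $O(n)$, an operator $\tilde L$ such that
\begin{equation}
\|\tilde L-\ln\rho\|\le\epsilon .
\end{equation}
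\item A quantum algorithm estimates $S(\rho)$ to additive error $\epsilon$, with probability at least $0.9$, using $\poly(n/\epsilon)$ copies and time.
\end{enumerate}
\end{theorem}

The second part follows from the first, applied with $\epsilon/2$, and the Hadamard test. The first part rests on three lemmas. Throughout, we use the parameters
\begin{equation}\label{eq:params}
\xi=\frac{12e\Delta\eta}{\lambda},\qquad q=\sqrt{128\,\xi},\qquad N_0=1+\ln\frac2\lambda,\qquad \Gamma=\Delta^2 .
\end{equation}
A ball of radius $d$ has at most $\Gamma^d$ vertices.

\paragraph{Learning a surrogate.}
The first lemma replaces the unknown state by a known one.

\begin{lemma}\label{lem:learn}
Let $\rho$ be $(\lambda,\eta)$-weakly correlated, where $\eta$ is fixed in terms of $\Delta$ and $\lambda$, and $\xi\le1/4$. With single-qubit measurements on $\poly(n/\epsilon)$ copies and $\poly(n/\epsilon)$ time, one can list the one-qubit marginals and all nonzero cumulants of an operator $\tilde\rho$. With probability at least $0.99$, $\tilde\rho$ is a $(\lambda/2,2\eta)$-weakly correlated state and $\|\ln\tilde\rho-\ln\rho\|\le\epsilon/2$.
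\end{lemma}

\paragraph{A contracting formula for the logarithm.}
Write $L_U=\ln\rho_U$, with $L_\emptyset=0$, and define
\begin{equation}
C(x|B)=L_{Bx}-L_B,\qquad J(x,y|B)=C(x|By)-C(x|B).
\end{equation}
To represent $J$, attach one extra qubit, called a \emph{switch}, to each of $x$ and $y$. Identify their four basis states with the subsets $c\subseteq\{x,y\}$, so that $|00\rangle$ is the empty set. Define
\begin{equation}\label{eq:switch}
\hat\rho=\sum_{c\subseteq\{x,y\}}|c\rangle\langle c|\otimes\rho_{B\cup c}\otimes\bigotimes_{v\in\{x,y\}\setminus c}\rho_v,\qquad \hat L=\ln\hat\rho .
\end{equation}
A \emph{random product} is a function of a Hermitian operator $M$ of the form
\begin{equation}
\W(M)=\zeta\,P_0\,e^{it_1M}P_1\cdots e^{it_kM}P_k .
\end{equation}
Here $|\zeta|\le1$, the $t_j$ are real, and each $P_j$ is a tensor product of one-qubit operators of norm at most one. The data $k,\zeta,t_j,P_j$ are random, and their law does not depend on $M$.

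\begin{lemma}\label{lem:product}
Let $\rho$ be $(\lambda,\eta)$-weakly correlated with $q<1$. Then $\rho$ is positive definite and $\|C(x|B)\|\le\ln(2/\lambda)$ whenever $x\notin B$. For distinct $x,y\notin B$, there is a random product with $\E\sum_j|t_j|\le4$ such that
\begin{equation}\label{eq:product}
J(x,y|B)=16\,q^{d(x,y)}\,\langle00|\,\E\,\W(\hat L)\,|11\rangle .
\end{equation}
\end{lemma}

Equation~\eqref{eq:product} implies $\|J\|\le16q^{d(x,y)}$, a form of decay of the conditional mutual information. Decay alone would only lead to diagonalization on balls. What we use is that the small factor is explicit. Since $\|e^{itM}-e^{itM'}\|\le|t|\,\|M-M'\|$ for Hermitian operators,
\begin{equation}\label{eq:lipschitz}
\|\E\W(M)-\E\W(\hat L)\|\le4\|M-\hat L\| ,
\end{equation}
and so an error in $\hat L$ is suppressed by $q^{d(x,y)}$ as well. The next lemma turns the average into a circuit.

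\begin{lemma}\label{lem:implement}
In the setting of Lemma~\ref{lem:product}, let $0<\delta_*\le1/2$ and $\ell=\lceil\log_2(1/\delta_*)\rceil$. Suppose that the one-qubit marginals and nonzero cumulants of $\rho$ are given as a list of length $\poly(n/\delta_*)$. Suppose that a circuit with $Q\ge1$ gates block-encodes a Hermitian $M$ with normalization $1\le\gamma\le N_0/\delta_*$. Then $\E\W(M)$ can be block-encoded, with normalization one and error at most $\delta_*$, using
\begin{equation}
O(\gamma\ell^3Q)+\poly(n/\delta_*)
\end{equation}
gates. The constant in the first term does not depend on $q$. The circuit can be constructed in time polynomial in $Q$, $n$ and $1/\delta_*$.
\end{lemma}

\paragraph{Error and cost analysis.}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:learn}, it suffices to block-encode $\ln\tilde\rho$ with error $\epsilon/2$. From now on we call this known state $\rho$, and Eq.~\eqref{eq:params} refers to its parameters. We can make $q$ as small as we wish by decreasing $\eta_0$. Put
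\begin{equation}
\delta_*=\frac{\epsilon}{2n},\qquad \ell=\lceil\log_2(1/\delta_*)\rceil,\qquad r=\lfloor\log_\Gamma\ell\rfloor .
\end{equation}
We use two telescoping sums. For any ordering of a set $U$,
\begin{equation}\label{eq:chain}
L_U=\sum_{x\in U}C(x|U_{<x}).
\end{equation}
Next, order $B$ by distance from $x$. Let $B^0$ consist of its vertices within distance $r$ of $x$, and let $B_y$ consist of those preceding $y$. Then
\begin{equation}\label{eq:shell}
C(x|B)=C(x|B^0)+\sum_{y\in B\setminus B^0}J(x,y|B_y).
\end{equation}

For $\delta_*\le\delta<1$, the procedure $\textsc{Compile}(x,B,\delta)$ will block-encode, with normalization $N_0$, a Hermitian operator on $Bx$ within $\delta$ of $C(x|B)$. It has three steps.
\begin{enumerate}
\item The operator $C(x|B^0)$ acts on at most $\Gamma^r\le\ell$ qubits. Compute the marginals from Eq.~\eqref{eq:partition} by dynamic programming over subsets, take their logarithms, and synthesize a unitary dilation. This block-encodes $C(x|B^0)$ with normalization $N_0-1$ and error at most $\delta/2$, at cost $2^{O(\ell)}$.
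\item For $y\in B\setminus B^0$, put $d=d(x,y)$ and $\delta_d=\delta q^{-d/2}$. If $\delta_d\ge1$, omit this term. Otherwise, let $U=B_y\cup\{x,y\}$, so that $|U|\le\Gamma^d$. By Eq.~\eqref{eq:chain} and $\ln\rho_v=C(v|\emptyset)$, each of the four blocks of $\hat L$ is a sum of $|U|$ operators $C(\cdot|\cdot)$. Compile each of them recursively with tolerance $\delta_d$. Adding them, controlled on the switches, block-encodes a Hermitian $M$ with normalization $N_0|U|$ and $\|M-\hat L\|\le\Gamma^d\delta_d$. Use Lemma~\ref{lem:implement} to block-encode $16q^d\langle00|\E\W(M)|11\rangle$ with normalization $16q^d$.
\item Add the terms and take the Hermitian part.
\end{enumerate}
The recursion terminates because the tolerance grows by a factor of at least $q^{-1/2}$ at each level.

We bound the error by induction on the recursion. An omitted term has norm at most $16q^d\le16q^{d/2}\delta$. By Eq.~\eqref{eq:lipschitz}, a retained term has error at most
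\begin{equation}
16q^d\left(4\Gamma^d\delta_d+\delta_*\right)\le80\,\Gamma^dq^{d/2}\delta .
\end{equation}
At most $\Gamma^d$ vertices lie at distance $d$. The total error is therefore at most $\delta/2+80\,\delta\sum_{d\ge1}(\Gamma^2\sqrt q)^d$. The total normalization is at most $N_0-1+16\sum_{d\ge1}(\Gamma q)^d$, and a normalization can always be increased.

Let $Q(\delta)$ be the largest gate count of \textsc{Compile} at tolerance $\delta$. At distance $d$ there are at most $\Gamma^d$ terms. For each one, Lemma~\ref{lem:implement} multiplies the cost of $M$ by $O(\Gamma^d\ell^3)$, and the circuit for $M$ contains at most $4\Gamma^d$ recursive circuits. Adding a control to a circuit costs a constant factor. Hence
\begin{equation}\label{eq:cost}
Q(\delta)\le Q_0+C_0\sum_{d>r:\ \delta_d<1}\ell^3\,\Gamma^{3d}\,Q(\delta q^{-d/2}),
\end{equation}
where $Q_0=\poly(n/\epsilon)$ and $C_0\ge80$ is a constant independent of $q$. The choice of $r$ gives $\ell\le\Gamma^d$ for every $d>r$. This is why the short-range terms are computed directly. Now choose $q$ so small that
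\begin{equation}\label{eq:q}
C_0\sum_{d\ge1}\left(\Gamma^6\sqrt q\right)^d\le\frac12 .
\end{equation}
Then the error is at most $\delta$ and the normalization is at most $N_0$, as required. Moreover, $Q(\delta)\le2Q_0/\delta$ by induction: inserting this bound into Eq.~\eqref{eq:cost} gives $Q(\delta)\le Q_0+Q_0/\delta$.

Finally, apply Eq.~\eqref{eq:chain} to $\Lambda$ and compile each term with tolerance $\delta_*$. The sum has error at most $\epsilon/2$, normalization at most $N_0n$, and $\poly(n/\epsilon)$ gates. Every recursive call contributes gates to the final circuit and takes polynomial classical time, so the construction time is polynomial too.
\end{proof}

\subsection{Gradient of the untruncated free energy}
Let $\rho(\bm\theta)$ be prepared by a polynomial-size circuit, possibly with discarded ancillas and with noise that does not depend on $\bm\theta$. Suppose that each $\theta_j$ occurs in a single gate $e^{-i\theta_jP_j/2}$, with $P_j$ a Pauli string. Let $H$ be a sum of $\poly(n)$ Pauli strings with bounded coefficients.

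\begin{corollary}\label{cor:grad}
If $\rho(\bm\theta)$ satisfies the assumption of Theorem~\ref{thm:main}, then $\beta\mathcal F(\rho(\bm\theta))$ and each of its partial derivatives can be estimated to error $\epsilon$, with probability at least $0.9$, in time $\poly(n,\beta,1/\epsilon)$.
\end{corollary}

\begin{proof}
Let $\rho_j^\pm$ be the outputs with $\theta_j$ shifted by $\pm\pi/2$. The parameter-shift rule~\cite{Mit} gives $\partial_j\rho=(\rho_j^+-\rho_j^-)/2$. Since $\rho$ is positive definite, $\partial_jS=-\tr[(\partial_j\rho)\ln\rho]$. With $O=\beta H+\ln\rho(\bm\theta)$, we obtain
\begin{equation}
\beta\mathcal F=\tr(\rho\,O),\qquad \beta\,\partial_j\mathcal F=\tfrac12\tr(\rho_j^+O)-\tfrac12\tr(\rho_j^-O).
\end{equation}
Theorem~\ref{thm:main} approximates $O$ in operator norm, so its expectation can be estimated in any state. In particular, the shifted states need not be weakly correlated.
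\end{proof}

This loss has no truncation bias. The excess $\beta[\mathcal F(\rho)-\mathcal F(\rho_G)]$ equals the relative entropy $S(\rho\|\rho_G)$. By the standard inequality between relative entropy and fidelity, an excess of at most $\epsilon$ gives $\|\sqrt\rho\sqrt{\rho_G}\|_1\ge e^{-\epsilon/2}$. The rank-dependent term in the fidelity bound of Ref.~\cite{WLW} is absent.

\section{Examples}\label{sec:examples}
\subsection{Circuits and Gibbs states}
Consider the following families. Each has a small parameter $\mu$.
\begin{enumerate}
\item[(a)] \emph{Gibbs states.} Let $\rho\propto\exp(-\sum_xh_x-\sum_eh_e)$. The one-qubit terms satisfy $\|h_x\|\le b$. Each interaction $h_e$ has norm at most $\mu$ and acts on at most $k$ qubits, and each qubit is in at most $k$ interactions. The graph joins qubits that share an interaction. This covers high temperature, and also weak coupling at any fixed temperature.
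\item[(b)] \emph{Weakly entangling circuits of any depth.} Each vertex of a graph of degree at most $\Delta$ holds one output qubit and any number of ancillas, and the input is a product over vertices. The circuit applies arbitrary channels at single vertices and Pauli rotations $e^{-i\theta P/2}$ across edges, with $\sum|\theta|\le\mu$ on each edge. The ancillas are discarded. We require that, when the edge gates are deleted, each output qubit has eigenvalues at least $p/2$ for a fixed $p>0$. A final depolarizing channel of rate $p$ ensures this. So does starting from Bell pairs whose two halves are rotated separately.
\item[(c)] \emph{Strongly depolarized shallow circuits.} A depth-$D$ circuit of arbitrary two-qubit gates, with arbitrary connectivity, acts on a product state. Each qubit is then replaced by $I/2$ with probability $1-\mu$. The graph joins qubits that share a gate.
\end{enumerate}

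\begin{proposition}\label{prop:examples}
Fix $(b,k)$ in (a), $(\Delta,p)$ in (b), or $D$ in (c). There is $\mu_0>0$, independent of $n$, such that for $\mu\le\mu_0$ every state in the family, and every marginal of it, satisfies the assumption of Theorem~\ref{thm:main} with $\Delta$ and $\lambda$ independent of $n$.
\end{proposition}

Thus the entropy of any subsystem of these states can be estimated in polynomial time, however many qubits are discarded. Family (c) shows that the hardness of entropy estimation at constant depth~\cite{GH,Gh} ends at a noise rate below one that depends only on the depth.

\subsection{XY spin-1/2 chain model}
One might hope to avoid the recursion by summing the power series of the entropy in $\beta$, as is done for partition functions. We show that this fails for a small modification of the model simulated in Ref.~\cite{WLW}. Let
\begin{equation}
H_0=-\sum_{j=0}^{n-1}\left(X_jX_{j+1}+Y_jY_{j+1}\right)
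\end{equation}
with periodic boundary conditions. Add two qubits $\mathsf a$ and $\mathsf b$, and put
\begin{equation}
H_\theta=U_\theta\,(H_0-X_{\mathsf a}X_{\mathsf b})\,U_\theta^\dagger,\qquad U_\theta=e^{i\theta X_0Y_{\mathsf a}X_{\mathsf b}} .
\end{equation}
Let $\sigma(\beta,\theta)$ be the Gibbs state of $H_\theta$ with the single qubit $\mathsf b$ discarded. It is a marginal of a state in family (a) with $k=4$ and $\mu=2\beta$. Theorem~\ref{thm:main} therefore applies for all $\beta$ below a constant.

\begin{proposition}\label{prop:xy}
Let $n$ be sufficiently large and $0<\delta<1$. For all $\theta\in[0,\pi)$ outside a set of relative measure at most $\delta$, the Taylor series of $\beta\mapsto S(\sigma(\beta,\theta))$ at $\beta=0$ has radius of convergence at most $620/(\delta^2n)$.
\end{proposition}

In particular, the entropies of marginals of general bounded-degree Hamiltonians have no cluster expansion that converges in a complex disc of inverse temperatures independent of $n$.

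\section{Discussions}\label{sec:disc}
For weakly correlated states on a bounded-degree graph, the logarithm of the density matrix can be learned from local measurements and implemented by a polynomial-size circuit. The exact free energy is then a scalable loss function, even though the entropy is extensive and its high-temperature series may diverge.

The result has limits. The threshold $\eta_0$ is very small, and we have optimized neither it nor the degree of the polynomial. The circuits for $\ln\rho$ are deep and are meant for fault-tolerant hardware. Low-rank states, for which the truncation of Ref.~\cite{WLW} is suited, lie outside our class. We evaluate the loss and its gradient, but we do not prove that an optimizer converges or that its iterates stay weakly correlated.

We also do not prove that a quantum computer is necessary. Equation~\eqref{eq:product} involves real-time evolution for times up to $O(\log(n/\epsilon))$, which we do not know how to simulate classically in polynomial time on general graphs. Whether the entropy of these states has a classical polynomial-time algorithm remains open.

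\appendix
\section{Technical details}

\subsection{Ratios of polymer sums}
In a graph of maximum degree at most $\Delta$, at most $(e\Delta)^{k-1}$ connected sets of $k$ vertices contain a given vertex $v$~\cite{BCKL}. Hence
\begin{equation}\label{eq:count}
\#\{A\ni v:\ s(A)=k\}\le(2e\Delta)^{k-1}.
\end{equation}
For each nonempty $A\subseteq V$, let $w_A$ be a scalar or an operator supported on the vertices of $A$. Let $\Xi_U$ be the sum of $\prod_iw_{A_i}$ over all families $\{A_i\}$ of pairwise disjoint nonempty subsets of $U$, the empty family contributing $I$. Put $g=8e\Delta$. The following is the usual induction~\cite{GK,Do96}, which does not need the weights to commute.

\begin{lemma}\label{lem:ratio}
Suppose that $\|w_A\|\le(\xi/g)^{s(A)}$ with $\xi\le1$. Then every $\Xi_U$ is invertible. For $v\in U$, let $T=\Xi_U\Xi_{U\setminus v}^{-1}$. Both $T-I$ and $T^{-1}-I$ are sums of \emph{words} $\pm w_{A_1}\cdots w_{A_j}$ with $A_i\subseteq U$. Call $m=\sum_is(A_i)$ the size of a word. Then:
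\begin{enumerate}
\item The sets $A_i$ lie in one connected set that contains $v$ and has at most $m$ vertices.
\item Counted with multiplicity, $\sum_{\rm words}g^{-m}$ is at most $1/2$ for $T-I$ and at most $1$ for $T^{-1}-I$. In particular, $\|T^{\pm1}\|\le2$.
\item The words of size at most $m$ can be listed in time $2^{O(m)}\poly(n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|U|$. Separating the set that contains $v$ gives
\begin{equation}
T=I+\sum_{v\in A\subseteq U}w_A\,\Xi_{U\setminus A}\,\Xi_{U\setminus v}^{-1}.
\end{equation}
Removing the vertices of $A\setminus v$ one at a time writes $\Xi_{U\setminus A}\Xi_{U\setminus v}^{-1}$ as a product of $|A|-1$ inverse ratios for smaller sets. Each is anchored at a vertex of $A$. Expanding them gives words with the first property. By Eq.~\eqref{eq:count},
\begin{equation}
\sum_{\rm words}g^{-m}\le\sum_{k\ge1}(2e\Delta)^{k-1}g^{-k}2^{k-1}=\frac2g\le\frac12 .
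\end{equation}
Thus $\|T-I\|\le1/2$, so $T$ and $\Xi_U$ are invertible. The series $T^{-1}=\sum_j(I-T)^j$ gives the claims for $T^{-1}$.

To list the words, make the choices in this recursion from left to right, and stop when the size exceeds $m$. Any partial sequence of choices becomes a word when all remaining factors are taken to be $I$. There are at most $g^m$ words of size at most $m$, and the possible next sets can be listed in time $2^{O(m)}\poly(n)$.
\end{proof}

For a $(\lambda,\eta)$-weakly correlated state, let $\tau_U=\bigotimes_{x\in U}\rho_x$. Put $w_A=\kappa_A\tau_A^{-1}$ for $A\subseteq\Lambda$ with $|A|\ge2$, and $w_A=0$ otherwise. Then Eqs.~\eqref{eq:partition} and~\eqref{eq:params} give
\begin{equation}\label{eq:polymer}
\rho_U=\Xi_U\tau_U,\qquad\|w_A\|\le\left(\frac{3\eta}{2\lambda}\right)^{s(A)}=\left(\frac\xi g\right)^{s(A)}.
\end{equation}
If $\xi\le1$, every $\rho_U$ is therefore invertible. The ratio $\rho_{Bx}(\rho_B\otimes\rho_x)^{-1}=\Xi_{Bx}\Xi_B^{-1}$ is similar to a positive operator, and its eigenvalues lie in $[1/2,2]$. Consequently,
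\begin{equation}\label{eq:sandwich}
\tfrac12\,\rho_B\otimes\rho_x\le\rho_{Bx}\le2\,\rho_B\otimes\rho_x .
\end{equation}

\subsection{Supplementary proof for Lemma~\ref{lem:learn}}
Let $m=\lceil\log_2(4n/\epsilon)\rceil$. We first show that all cumulants of span at most $m$, including the one-qubit expectations, can be estimated to any accuracy $\delta'=1/\poly(n/\epsilon)$.

There are $n2^{O(m)}$ Pauli strings whose support has span at most $m$. Estimate the expectation of each to accuracy $\delta''$. By Hoeffding's inequality, $\poly(n/\epsilon,1/\delta'')$ copies suffice for total failure probability $0.01$.

Fix $A$ with $s(A)\le m$ and the Paulis on it. Work in the commutative algebra of polynomials in $(z_x)_{x\in A}$ with $z_x^2=0$. The sum of the absolute values of the coefficients is a submultiplicative norm on this algebra. Let $F$ be the trace in Eq.~\eqref{eq:gen}, and let $\tilde F$ be its estimate, so that $\|\tilde F-F\|\le2^m\delta''$. The coefficients of $\ln F$ are cumulants, and Eq.~\eqref{eq:count} gives $\|\ln F\|\le2m$. Hence $\|F^{-1}\|\le e^{2m}$, and
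\begin{equation}
\|\ln\tilde F-\ln F\|=\big\|\ln[1+F^{-1}(\tilde F-F)]\big\|\le2(2e^2)^m\delta''
\end{equation}
whenever the right side is at most one. Thus an inverse-polynomial $\delta''$ suffices. Computing $\ln\tilde F$ takes time $2^{O(m)}$ times a polynomial in the number of bits.

Let $\tilde\kappa_A$ be built from the estimates, with $\tilde\kappa_A=0$ for $s(A)>m$. Insert $(1-t)\kappa_A+t\tilde\kappa_A$ into Eq.~\eqref{eq:partition} to define $\rho(t)$, and let $\tilde\rho=\rho(1)$. If $\delta'\le\min\{\lambda/3,\eta^m\}$, these data satisfy the bounds of Definition~1 with parameters $(\lambda/2,2\eta)$. For these parameters, Eq.~\eqref{eq:polymer} holds with $4\xi\le1$ in place of $\xi$.

The operator $\rho(t)$ is Hermitian, has unit trace, and has the prescribed cumulants. It is invertible by Lemma~\ref{lem:ratio}, and it stays invertible as all cumulants with $|A|\ge2$ are scaled to zero. That path ends at a positive product state, so $\rho(t)$ is positive definite.

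Now
\begin{equation}
\frac{d\rho(t)}{dt}=\sum_A(\tilde\kappa_A-\kappa_A)\otimes\rho_{\Lambda\setminus A}(t).
\end{equation}
Iterating Eq.~\eqref{eq:sandwich} gives $I_A\otimes\rho_{\Lambda\setminus A}(t)\le(4/\lambda)^{|A|}\rho(t)$. Hence $\pm\,d\rho/dt\le\vartheta\rho$, where
\begin{equation}
\vartheta=\sum_A\Big(\frac4\lambda\Big)^{|A|}\|\tilde\kappa_A-\kappa_A\|\le n\,\delta'\sum_{k\le m}\Big(\frac{12e\Delta}{\lambda}\Big)^k+n\sum_{k>m}\xi^k .
\end{equation}
The second term is at most $\epsilon/4$, and so is the first for a suitable inverse-polynomial $\delta'$. Integrating the inequality in each vector gives $e^{-\vartheta}\rho\le\tilde\rho\le e^{\vartheta}\rho$. Operator monotonicity of the logarithm completes the proof. \qed

\subsection{Supplementary proof for Lemma~\ref{lem:product}}
Positivity follows from Eq.~\eqref{eq:polymer}. The bound on $C(x|B)$ follows from Eq.~\eqref{eq:sandwich} and operator monotonicity.

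Let $U=B\cup\{x,y\}$. Let $a$ and $b_0$ be the Pauli $X$ operators on the switches of $x$ and $y$. Expanding the commutators, in which the terms $\ln\rho_x$ and $\ln\rho_y$ cancel, gives
\begin{equation}\label{eq:double}
J(x,y|B)=-\langle00|\,[b_0,[\hat L,a]]\,|11\rangle .
\end{equation}
Say that an operator has \emph{weight} $\Omega$ if it is written as $\Omega\,\E\W(\hat L)$ for a random product. Weights add under linear combinations, by choosing a term at random. They are preserved by adjoints, and they can be increased by allowing $\zeta=0$. We must give the double commutator the weight $16q^{d(x,y)}$.

\emph{Step 1: conjugation by $\hat\rho$.}
Regard each switch as part of its vertex. Then $\hat\rho=\hat\Xi_U\tau_U$, where $\hat\Xi$ is the polymer sum in which $w_A$ is multiplied by the projectors $|1\rangle\langle1|$ of the switches in $A$. Lemma~\ref{lem:ratio} applies to it.

The \emph{letters} of a system qubit $v$ are $Z$, $|0\rangle\langle1|$ and $|1\rangle\langle0|$ in an eigenbasis of $\rho_v$. The letters of a switch are $X,Y,Z$. Every letter $b$ satisfies $\tau_Ub\tau_U^{-1}=e^{\nu}b$ for a real $\nu=\nu(b)$, and $\nu=0$ on the switches. A \emph{string} is a product of letters on distinct qubits. The strings form an orthogonal basis, with $\|P\|=1$ and $\|P\|_1=\tr P^\dagger P$. An operator $Y$ on $k$ qubits therefore expands in strings with total absolute coefficient at most $4^k\|Y\|$.

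Let $\alpha(Y)=\hat\rho Y\hat\rho^{-1}$. For a letter $b$ at a vertex $v$, let $T=\hat\Xi_U\hat\Xi_{U\setminus v}^{-1}$. Since $\hat\Xi_{U\setminus v}$ commutes with $b$, and $\alpha^{-1}(b)=\alpha(b^\dagger)^\dagger$,
\begin{equation}\label{eq:conj}
\alpha(b)=e^{\nu}(b+b'),\qquad\alpha^{-1}(b)=e^{-\nu}(b+b''),
\end{equation}
where $b'=TbT^{-1}-b$ and $b''=(Tb^\dagger T^{-1})^\dagger-b$.

Expand $T$ and $T^{-1}$ in words. In either $b'$ or $b''$, the terms of total size $m\ge1$ have norms summing to at most $2\xi^m$. Each acts on at most $2m$ qubits, all within distance $m$ of $v$. Expand each term in strings, without merging equal strings, to obtain a sum $\sum_Pf_PP$. Define
\begin{equation}
\chi_v(P)=\max\Big\{1,\ \sum_{l\in P}q^{-2d(v,l)}\Big\},
\end{equation}
where $l$ runs over the letters of $P$, and a letter is located at its vertex. Since $q^2=128\xi$, both $b'$ and $b''$ satisfy
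\begin{equation}\label{eq:dobrushin}
\sum_P|f_P|\,\chi_v(P)\le\sum_{m\ge1}2\xi^m\cdot16^m\cdot2m\,q^{-2m}=\sum_{m\ge1}4m\,8^{-m}<1 .
\end{equation}

\emph{Step 2: resolvents.}
The map $\omega=[\hat L,\cdot\,]$ is self-adjoint for the Hilbert--Schmidt inner product, and $\alpha=e^\omega$. For $u\ge0$ let
\begin{equation}
R_u=\frac{\alpha}{\alpha+e^u}\,(a).
\end{equation}
Taking the adjoint of $R_u$ replaces $\omega$ by $-\omega$. Since $\int_0^\infty e^\omega(e^\omega+e^u)^{-1}du=\ln(1+e^\omega)$,
\begin{equation}\label{eq:integral}
[\hat L,a]=\int_0^\infty(R_u-R_u^\dagger)\,du .
\end{equation}
For real $\phi$, define the averaging map
\begin{equation}
\A_\phi(Y)=\int_{-\infty}^{\infty}\frac{dt}{\cosh\pi t}\,e^{-i\phi t}\,e^{it\hat L}Ye^{-it\hat L}=\sech\Big(\frac{\omega-\phi}2\Big)(Y).
\end{equation}
The kernel $1/\cosh\pi t$ is a probability density with $\E|t|\le4/\pi^2<1/2$. Thus $\A_\phi$ preserves weights. Comparing functions of $\omega$, and using $\alpha(a)=a+a'$, we find
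\begin{equation}\label{eq:direct}
R_u=\tfrac14e^{-u/2}\,\A_u\A_0\,(2a+a').
\end{equation}
For a letter $b$, put $D_b=[b,R_u]$. By Eqs.~\eqref{eq:dobrushin} and~\eqref{eq:direct}, $D_b$ has weight $2e^{-u/2}$. We call this the direct representation.

\emph{Step 3: a closed equation for the commutators.}
The definition of $R_u$ gives
\begin{equation}
\alpha(R_u)=\alpha(a)-e^uR_u,\qquad\alpha^{-1}(R_u)=e^{-u}(a-R_u).
\end{equation}
Let $b$ be a letter at $v\ne x$, so that $[b,a]=0$, and put $\phi=u+\nu(b)$. Since $\alpha$ is an automorphism, Eq.~\eqref{eq:conj} yields
\begin{align}
e^{-\phi}\alpha(D_b)&=-D_b-[b',R_u],\\
e^{\phi}\alpha^{-1}(D_b)&=[b'',a]-D_b-[b'',R_u].
\end{align}
Add the two equations and use $e^{-\phi}\alpha+2+e^\phi\alpha^{-1}=4\A_\phi^{-2}$. The result is
\begin{equation}\label{eq:key}
D_b=\tfrac14\,\A_\phi^2\Big([b'',a]-[b'+b'',R_u]\Big).
\end{equation}
For a string $P=l_1\cdots l_k$, the Leibniz rule gives
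\begin{equation}\label{eq:leibniz}
[P,R_u]=\sum_jl_1\cdots l_{j-1}\,D_{l_j}\,l_{j+1}\cdots l_k .
\end{equation}
So Eq.~\eqref{eq:key} is a closed linear system for the $D_b$.

\emph{Step 4: solving the system by sampling.}
Put $h(b)=q^{2d(b,x)}$ and $Y_b=D_b/2h(b)$. We define a random product $\W_b$ recursively, calling each invocation a round.

If $b$ is at $x$, then $h(b)=1$, and we sample $\W_b$ from the direct representation.

Otherwise, divide Eq.~\eqref{eq:key} by $2h(b)$ and expand $b'$ and $b''$ in strings. A string that fails to commute with $a$ has a letter at $x$, so $\chi_v(P)\ge1/h(b)$. By Eq.~\eqref{eq:dobrushin}, the terms $Pa$ and $aP$ that come from $[b'',a]$ have total absolute coefficient at most $2h(b)/8h(b)=1/4$. By the triangle inequality, $h(l)\le h(b)q^{-2d(v,l)}$. Write each $D_l$ in Eq.~\eqref{eq:leibniz} as $2h(l)Y_l$. The terms containing some $Y_l$ then have total absolute coefficient at most $4h(b)/8h(b)=1/2$.

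Choose one term with probability equal to its absolute coefficient, keep its phase, and return zero with the remaining probability. If the term contains $Y_l$, substitute an independent sample of $\W_l$. Finally, sample the two times in $\A_\phi^2$.

Each round continues with probability at most $1/2$, so the expected number of rounds is at most two. The families $Y_b$ and $\E\W_b(\hat L)$ agree at $x$ and solve the same equations elsewhere. These equations contract the maximum norm over the finitely many letters by $1/2$, so the two families coincide. Thus $D_b$ has weight $2h(b)$. Each round applies two averaging maps, which contribute four exponentials. Hence $\E\sum_j|t_j|\le2\cdot4\cdot\frac12=4$.

\emph{Step 5: integrating over $u$.}
Let $d=d(x,y)$. For each $u$, use the representation of $D_{b_0}$ with the smaller weight. That weight is
\begin{equation}
2\min\{q^{2d},e^{-u/2}\}\le2q^de^{-u/4}.
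\end{equation}
By Eq.~\eqref{eq:integral}, $[b_0,[\hat L,a]]=\int_0^\infty(D_{b_0}+D_{b_0}^\dagger)\,du$. Sample $u$ with density $e^{-u/4}/4$, and take the adjoint with probability $1/2$. The total weight is $16q^d$. Equation~\eqref{eq:double} now gives Eq.~\eqref{eq:product}, with the sign absorbed into $\zeta$. \qed

\subsection{Supplementary proof for Lemma~\ref{lem:implement}}
Modify the sampler above so that it returns zero if the number of rounds, the value of $u$, any $|t|$, or the size of any selected term exceeds $C\ell$. All of these have exponential tails with absolute constants; for the sizes this follows from the summands of Eq.~\eqref{eq:dobrushin}. For a large absolute constant $C$, the mean changes by at most $\delta_*/4$.

By Lemma~\ref{lem:ratio}, the remaining discrete choices come from tables with $2^{O(\ell)}$ entries per letter, which can be computed in time $\poly(n/\delta_*)$. Round all probabilities and real variables to $O(\ell)$ bits. Since $\|M\|\le N_0/\delta_*$, this changes the mean by at most $\delta_*/4$. The number of bits needed for the times does not depend on $q$. We now have a classical circuit of size $\poly(n/\delta_*)$ that maps uniformly random bits to the description of a product with $O(\ell)$ factors.

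Prepare the uniform superposition of the random bits and compute the description reversibly. Apply block-encodings of the factors controlled on it, using fresh ancillas for each. Then uncompute the description and undo the superposition. This circuit block-encodes the mean with normalization one. The scalar $\zeta$ and the strings require only $\poly(n,\ell)$ gates.

For the exponentials we use the following result~\cite{LC,GSLW}. Given a block-encoding of a Hermitian $M$ with normalization $\gamma$, one can block-encode $e^{itM}$, with normalization one and error $\epsilon'$, using $O(\gamma|t|+\log(1/\epsilon'))$ controlled calls to it and its inverse. The number of additional gates per call is proportional to the number of its ancillas, and so is $O(Q)$. The circuit can be computed in classical polynomial time~\cite{Haah}.

A time $|t|\le C\ell$ held in a register is handled one binary digit at a time, with $\epsilon'=\delta_*/O(\ell^2)$. This takes $O(\gamma\ell+\ell^2)$ calls per exponential, and $O(\gamma\ell^3)$ calls in all. The simulation errors add up to at most $\delta_*/2$. \qed

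\subsection{Supplementary proof for Proposition~\ref{prop:examples}}
Fix a set $A$ and Paulis on it. Put $O_x=I+z_xP_x$ with $|z_x|\le1/2$ for $x\in A$, and $O_x=I$ otherwise. We will show in each case that
\begin{equation}\label{eq:scalar}
\tr\Big[\rho\bigotimes_xO_x\Big]=\text{const}\cdot\prod_x\tr(\tau_x^0O_x)\cdot\Xi_V .
\end{equation}
Here the $\tau^0_x$ are one-qubit states whose eigenvalues are bounded below by a positive constant. The scalar weights $w_B$ of $\Xi_V$ vanish unless $B$ is connected. They are analytic functions of $(z_x)_{x\in B}$ only, and $|w_B|\le(\xi'/g)^{|B|}$, where $\xi'\to0$ as $\mu\to0$.

This suffices, for the following reason. Fix $v\in A$. Since $\Xi_{V\setminus v}$ does not depend on $z_v$, the coefficient of $\prod_{x\in A}z_x$ in $\ln\Xi_V$ equals that in $\ln T$, with $T=\Xi_V/\Xi_{V\setminus v}$. Expand $\ln T=-\sum_{j\ge1}(1-T)^j/j$ in words. Only words of size at least $s(A)$ contribute, and by Lemma~\ref{lem:ratio} their absolute values sum to at most $\xi'^{\,s(A)}$. By Cauchy's estimate, the coefficient is at most $(2\xi')^{s(A)}$ in absolute value. For $|A|\ge2$ it is the cumulant. For $A=\{v\}$ it is $\tr[(\rho_v-\tau_v^0)P_v]$. Hence the state is $(\lambda,2\xi')$-weakly correlated for a fixed $\lambda$ once $\mu$ is small, and so are its marginals. It remains to choose $\mu_0$ so that $2\xi'\le\eta_0$.

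We now prove Eq.~\eqref{eq:scalar}. Note that $\|O_x\|\le3/2$ and $|\tr(\tau^0_xO_x)|\ge1/2$. We assume $e^\mu\le2$.

(a) Take $\tau_x^0\propto e^{-h_x}$. Group the Taylor terms of the exponential according to the set $F$ of interactions that occur in them. By inclusion--exclusion, each group factorizes over the connected components of $F$ and the untouched vertices. A component $F$ with support $B$ contributes an operator of norm at most $e^{b|B|}(e^\mu-1)^{|F|}$. There are at most $2^{k|B|}$ such components, and each has $|F|\ge|B|/k$. Take the trace against $\bigotimes_{x\in B}O_x$ and divide by $\prod_{x\in B}\tr(e^{-h_x}O_x)$. This gives
\begin{equation}
|w_B|\le\big[3\cdot2^ke^{2b}(e^\mu-1)^{1/k}\big]^{|B|}.
\end{equation}

(b) Let $\tau_x^0$ be the output without the edge gates. Write the channel of each edge gate as the identity plus a map of diamond norm at most $|\theta|$. Expand, and group the terms according to the set $F$ of edges used. Each group factorizes over the components of $F$. A component with vertex set $B$ contributes an operator of trace norm at most $(e^\mu-1)^{|F|}$, and $|F|\ge|B|/2$. Hence
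\begin{equation}
|w_B|\le\big[3\cdot2^\Delta(e^\mu-1)^{1/2}\big]^{|B|}.
\end{equation}

(c) Take $\tau_x^0=I/2$. The left side of Eq.~\eqref{eq:scalar} is $\sum_{A'\subseteq A}\langle\prod_{x\in A'}\mu z_xP_x\rangle$, with the expectation taken before the noise. The backward light cone of a qubit is connected, contains that qubit, and has at most $2^D$ vertices. Split $A'$ into components under overlap of light cones. The expectation factorizes over them. Assign each component to the union $B$ of its cones. A component is a subset of $B$ with at least $|B|/2^D$ elements, so
\begin{equation}
|w_B|\le\big[2\mu^{2^{-D}}\big]^{|B|}.
\end{equation}
This completes the proof. \qed

\subsection{Supplementary proof for Proposition~\ref{prop:xy}}
Let $\rho=e^{-\beta H_0}/\mathcal Z(\beta)$, with $\mathcal Z(\beta)=\tr e^{-\beta H_0}$. The Gibbs state of $H_0-X_{\mathsf a}X_{\mathsf b}$ is $\rho\otimes(I+\tanh\beta\,X_{\mathsf a}X_{\mathsf b})/4$. Conjugating by $U_\theta$ and tracing out $\mathsf b$ gives
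\begin{equation}\label{eq:sigma}
\sigma=\tfrac12\left(\cos^2\theta\,\rho+\sin^2\theta\,X_0\rho X_0\right)\otimes I+\tfrac12\sin\theta\cos\theta\,\tanh\beta\,(X_0\rho+\rho X_0)\otimes Z_{\mathsf a}.
\end{equation}
Let $|i\rangle$ be an orthonormal eigenbasis of $H_0$, with energies $E_i$ and Gibbs weights $p_i$. Put $\omega_{ij}=E_i-E_j$ and $x_{ij}=|\langle i|X_0|j\rangle|^2$. The second-order expansion of the entropy, whose quadratic part has the kernel $(\ln p_i-\ln p_j)/(p_i-p_j)$, yields
\begin{equation}\label{eq:Phi}
\Phi(\beta):=\tfrac12\,\partial_\theta^2S(\sigma)\big|_{\theta=0}=\beta\tr[(X_0\rho X_0-\rho)H_0]-\frac{\tanh^2\beta}{2}\sum_{i,j}x_{ij}(p_i+p_j)\,\beta\omega_{ij}\coth\frac{\beta\omega_{ij}}2 ,
\end{equation}
with the continuous extension at $\omega_{ij}=0$. We show that $\Phi$ has a singularity within $\pi/n$ of the origin, and then transfer it to fixed $\theta$.

\emph{The largest frequency.}
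We use the free-fermion solution~\cite{LSM}. With $k$ flipped spins at positions $0\le j_1<\dots<j_k<n$, an orthogonal eigenbasis has amplitudes $\det[w_c^{\,j_b}]$ and energies $-4\sum_c\mathrm{Re}\,w_c$. Here $w_1,\dots,w_k$ are distinct $n$th roots of $(-1)^{k-1}$. Take such a vector, and one with $k+1$ flipped spins and roots $z_0,\dots,z_k$. By the Cauchy--Binet formula and $(\bar z_aw_c)^n=-1$, the matrix element of $X_0$ between them is
\begin{equation}
\det\Big[\,1\ \Big|\ \sum_{j=0}^{n-1}(\bar z_aw_c)^j\Big]=2^k\det\Big[\frac1{1-\bar z_aw_c}\Big]_{a,c=0}^{k},\qquad w_0:=0 .
\end{equation}
This is a Cauchy determinant with distinct parameters, so it is nonzero.

For either set of roots, the positive real parts sum to $n/\pi+O(1)$ and the negative ones to $-n/\pi+O(1)$. Thus all energies have absolute value at most $4n/\pi+O(1)$. Take $k=\lfloor n/2\rfloor$, the $w_c$ with the largest real parts, and the $z_a$ with the smallest. We conclude that
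\begin{equation}
\omega_*:=\max\{\omega_{ij}:x_{ij}\ne0\}=\frac{8n}\pi+O(1),
\end{equation}
and that $\omega_*$ is within $O(1)$ of the width of the spectrum.

\emph{The pole.}
The function $\mathcal Z(\beta)\cosh^2\beta\;\Phi(\beta)$ is meromorphic. At $\beta_*=2\pi i/\omega_*$, only the terms of Eq.~\eqref{eq:Phi} with $|\omega_{ij}|=\omega_*$ are singular. For large $n$, the residue is a nonzero multiple of
\begin{equation}
\sum_{i,j:\ \omega_{ij}=\omega_*}x_{ij}\,e^{-\beta_*E_j}.
\end{equation}
The energies $E_j$ in this sum lie within $O(1)$ of the ground energy, so the phases differ by $O(1/n)$. The sum is therefore nonzero for large $n$. Since $\mathcal Z\cosh^2\beta$ is entire, the Taylor series of $\Phi$ has radius at most $2\pi/\omega_*\le\pi/n$.

\emph{Fixed angles.}
The entropy is jointly analytic in $(\beta,\theta)$ near $\beta=0$. Write its series as $\sum_kf_k(\theta)\beta^k$. By Eq.~\eqref{eq:sigma}, $\sigma$ is maximally mixed at $\beta=0$ and is a trigonometric polynomial of degree at most one in $2\theta$. Hence $f_k$ is a trigonometric polynomial of degree at most $k$ in $2\theta$.

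We use Nazarov's form of Tur\'an's lemma~\cite{Naz}. If a trigonometric polynomial $f$ has $j$ nonzero coefficients, and a measurable subset $\Theta$ of the circle has relative measure at least $\delta$, then the absolute values of the coefficients sum to at most $(14/\delta)^{j-1}\sup_\Theta|f|$.

Put $R=620/(\delta^2n)$. Suppose that the radius of convergence exceeds $R$ on a set of angles of relative measure greater than $\delta$. Then, for some finite $C$, the set $\Theta=\{\theta:|f_k(\theta)|\le CR^{-k}\text{ for all }k\}$ also has relative measure greater than $\delta$. Nazarov's inequality gives
\begin{equation}
|f_k''(0)|\le4k^2(14/\delta)^{2k}\,CR^{-k}.
\end{equation}
The series $\Phi(\beta)=\frac12\sum_kf_k''(0)\beta^k$ would then have radius at least $R\delta^2/196>\pi/n$, a contradiction. \qed

\end{document}
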